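Claude

*Autonomous unpublished manuscript*

UDC 518:517.948

MATHEMATICS

# A SHORT PROOF OF LYUBICH'S THEOREM ON COORDINATE RELAXATION FOR A QUADRATIC FUNCTIONAL

Let $A$ be a symmetric positive definite operator in the Euclidean space $R^n$, and let $f\in R^n$. The functional $\varphi(x)=(Ax,x)-2(f,x)$ is least at $x^*=A^{-1}f$, and we measure the error of a point $x$ by
$$\Delta(x)=\varphi(x)-\varphi(x^*)=(A(x-x^*),x-x^*).$$
Fix an orthonormal basis $\{e_i\}_1^n$ and write $a_{ii}=(Ae_i,e_i)$. Given indices $i_k\in\Omega^n=\{1,\dots,n\}$ and multipliers $q_k\in[0,2]$, coordinate relaxation produces the sequence
$$x_{k+1}=x_k-q_k\,a_{i_ki_k}^{-1}\,(Ax_k-f,e_{i_k})\,e_{i_k}\qquad(k=0,1,2,\dots).\tag{1}$$
We say that *condition S* holds if every index is used infinitely often. For multipliers bounded away from 0 and 2, A. Ostrowski ($^1$) proved geometric convergence when every index recurs at bounded intervals, and the results of S. Schechter ($^2$) give convergence under condition S alone. Yu. I. Lyubich ($^3$) found the estimate stated below, which contains both facts. He argues by induction on the dimension, starting from an angle inequality of ($^4$). At each stage he passes to a restricted functional, estimates the angle between the residual and the last axis, and minimizes an auxiliary function.

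The simplest related argument known to me is that of C. S. Güntürk and N. T. Thao ($^5$), which I cite from the account of H. H. Bauschke and T. T. Tung (($^6$), Proposition 3.1). It treats products of relaxed projections in Hilbert space, and (1) is such a product in the metric defined by $A$. It combines a monotonicity lemma for angles, a regularity inequality for pairs of intersections of subspaces, and an induction along the product. To recover Lyubich's theorem from it, one must also bound the regularity constant in terms of the dimension and the condition number.

This note gives a proof that needs no induction, angles or regularity constants. As in ($^3$) and ($^5$), the important steps are those at which a new index appears. Here all other steps are discarded at the outset. The length of the chain and the multipliers then drop out of the problem, and it remains only to see that one continuous function has no zero on a compact set. No result of the cited papers is used.

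**Notation.** Under condition S, divide the steps into consecutive blocks $N_p\le k<N_{p+1}$ $(N_0=0)$, ending each block as soon as all $n$ indices have appeared in it. Let $\varepsilon_p$ be the least value of $q_k(2-q_k)$ in the $p$-th block. Define $\nu(k)$ by $N_{\nu(k)}\le k<N_{\nu(k)+1}$, and put $h(A)=\|A\|\,\|A^{-1}\|$.

**Theorem** (Lyubich). *There is a number $\omega\in(0,1]$, determined by $n$ and $h(A)$ alone, such that every process (1) with condition S satisfies*
$$\Delta(x_k)\le\Delta(x_0)\prod_{p=0}^{\nu(k)-1}(1-\omega\varepsilon_p)\qquad(k=0,1,2,\dots).$$

The three corollaries drawn in ($^3$) follow at once, the first two by means of $1-t\le e^{-t}$. Each assumes condition S.

**Corollary 1.** *If $\sum_p\varepsilon_p$ diverges, then $x_k\to x^*$.*

**Corollary 2.** *If $\tilde\nu=\liminf_k\nu(k)/k$ and $\tilde\varepsilon=\liminf_m m^{-1}\sum_{p<m}\varepsilon_p$ are positive, then $\limsup_k\Delta(x_k)^{1/k}\le e^{-\omega\tilde\nu\tilde\varepsilon}$.*

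**Corollary 3.** *If $q_k(2-q_k)\ge\varepsilon>0$ for all $k$, then $\Delta(x_k)\le\Delta(x_0)(1-\omega\varepsilon)^{\nu(k)}$.*

Substituting (1) into the expansion
$$\Delta(x+z)=\Delta(x)+2(Ax-f,z)+(Az,z),\tag{2}$$
we obtain
$$\Delta(x_k)-\Delta(x_{k+1})=q_k(2-q_k)\,\frac{(Ax_k-f,e_{i_k})^2}{a_{i_ki_k}}\ge0.\tag{3}$$
Thus $\Delta(x_k)\le\Delta(x_{N_{\nu(k)}})$, and the theorem results from applying the following lemma to each of the first $\nu(k)$ blocks.

**Lemma.** *For each $n\ge1$ and $h\ge1$ there is $\omega\in(0,1]$ with the following property. If $h(A)\le h$ and a chain $x_0,\dots,x_l$ given by (1) uses all $n$ indices, then*
$$\Delta(x_l)\le(1-\omega\varepsilon)\,\Delta(x_0),\qquad\varepsilon=\min_{0\le k<l}q_k(2-q_k).$$

**Proof.** The case $x_0=x^*$ is trivial. Otherwise, by translating the origin and rescaling $A$ and the chain, we may assume that $f=0$, $I\le A\le hI$ and $\Delta(x_0)=1$. Then $\Delta(x)=(Ax,x)$.

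Number the basis vectors in the order of their first use. Let $R^j$ be the span of $e_1,\dots,e_j$, with $R^0=\{0\}$. Put $y_j=x_k$, where $k$ is the first step with $i_k=j$; in particular $y_1=x_0$. Before this step only the first $j-1$ coordinates have moved, and $\Delta$ has not increased. Hence
$$I\le A\le hI,\qquad y_j-y_1\in R^{j-1},\qquad(Ay_j,y_j)\le(Ay_1,y_1)=1\qquad(j=1,\dots,n).\tag{4}$$
Summing (3) over the chain and keeping only the terms of these $n$ steps gives
$$1-\Delta(x_l)\ge\varepsilon F,\qquad F=\sum_{j=1}^n\frac{(Ay_j,e_j)^2}{a_{jj}}.\tag{5}$$

Now regard $F$ as a function on the set $K$ of *all* tuples $(A,y_1,\dots,y_n)$ satisfying (4), where $A$ is a symmetric $n\times n$ matrix. This set depends only on $n$ and $h$. It is closed, and it is bounded because $\|A\|\le h$ and $\|y_j\|\le1$. The function $F$ is continuous on it, since $a_{jj}\ge1$.

*The function $F$ has no zero on $K$.* Indeed, $Ay_1\ne0$, so there is a least $j$ with $(Ay_1,e_j)\ne0$. The vector $z=y_j-y_1$ lies in $R^{j-1}$ and is therefore orthogonal to $Ay_1$. Consequently
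$$(Ay_j,y_j)=(Ay_1,y_1)+(Az,z),$$
and (4) forces $z=0$. So $y_j=y_1$, and the $j$-th term of $F$ is positive.

Thus $\omega=\min_KF>0$. Also $\omega\le1$, because $F=1$ for $A=I$, $y_1=\dots=y_n=e_1$. Inequality (5) now gives the lemma, and with it the theorem. ∎

**Remark.** The proof is complete, but it gives no value for $\omega$. A few more lines show that *one may take $\omega=h^{-n}$ in the lemma, and so $\omega=h(A)^{-n}$ in the theorem.* This function decreases in $h$ and equals 1 at $h=1$, the two further properties recorded in the lemma of ($^3$).\* The calculation loses a fixed factor at each new index, as does that of ($^5$). I do not claim that the value is best possible.

We must show that $F\ge h^{-n}$ on $K$. Take a tuple in $K$, put $\Delta(x)=(Ax,x)$, and denote the $j$-th term of $F$ by $c_j$. Let $P_j$ be the orthogonal projector onto $R^j$, and let $m_j$ be the minimum of $\Delta$ on $y_1+R^j$. Then $m_0=1$ and $m_n=0$. Inserting $\|z\|^2\le(Az,z)\le h\|z\|^2$ into (2) and minimizing over $z\in R^j$ gives the standard gradient bounds (cf. ($^7$))
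$$h^{-1}\|P_jAy\|^2\le\Delta(y)-m_j\le\|P_jAy\|^2\qquad(y\in y_1+R^j).$$
The point $y_j$ lies in both $y_1+R^j$ and $y_1+R^{j-1}$, and $a_{jj}\le h$. Therefore
$$\Delta(y_j)-m_j\le\|P_{j-1}Ay_j\|^2+(Ay_j,e_j)^2\le h\,\bigl(\Delta(y_j)-m_{j-1}+c_j\bigr).$$
Adding the inequality $1-\Delta(y_j)\le h\,(1-\Delta(y_j))$, we find
$$1-m_j\le h\,(1-m_{j-1}+c_j)\qquad(j=1,\dots,n).$$
Hence $1=1-m_n\le\sum_{j=1}^nh^{n-j+1}c_j\le h^nF$, as required.

## CITED LITERATURE

$^1$ A. M. Ostrowski, Rend. Mat. e Appl. (5), **14**, 140 (1954).

$^2$ S. Schechter, Comm. Pure Appl. Math., **12**, No. 2, 313 (1959).

$^3$ Yu. I. Lyubich, *Rates of convergence of coordinate relaxation for a quadratic functional*, DAN, **173**, No. 1, 37 (1967).

$^4$ Yu. I. Lyubich, DAN, **161**, No. 6, 1274 (1965).

$^5$ C. S. Güntürk, N. T. Thao, *Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements*, arXiv:1901.07516 (2019).

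$^6$ H. H. Bauschke, T. T. Tung, *Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces*, arXiv:2602.00544 (2026).

$^7$ B. T. Polyak, *Gradient methods for minimizing functionals*, Zh. Vychisl. Mat. Mat. Fiz., **3**, No. 4, 643 (1963).

---

\* In the English translation of ($^3$), the last footnote reads $\omega_n(h)\ge h^{-1}$. This is not part of the theorem, and the sign appears to be misprinted: $\omega_n(h)$ is defined there as the minimum of a function that takes the value $h^{-1}$, which gives $\omega_n(h)\le h^{-1}$.
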